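# Estimating the Best CVaR in Multivariate Reinsurance: Fewer Observations than Lines, at a Superpolynomial Price in Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many observations are needed to estimate the best CVaR in the mean-CVaR reinsurance model of Sun, Weng and Zhang when the number $p$ of lines is large. The observations are i.i.d., the lines may be arbitrarily dependent, and the total claim has a bounded moment of order above two. The profit target is feasible and bounded away from the largest attainable profit. The treaties may be quota-share or general line-by-line contracts.

For each small $\eta$ and all sufficiently large $p$, an expected error of $\eta$ is attained with $\exp(C\eta^{-4})\,p/\log p$ observations. Our main result is that a factor of this kind is unavoidable. With equal loadings and a sufficiently large moment bound, every estimator needs $\exp(c\eta^{-1/5})\,p/\log p$ observations. Under the same conditions, for sample sizes $T\ge p$, no estimator improves the worst-case plug-in rate $\sqrt{p/T}$ by more than a power of $\log\log p$.

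**Keywords:** Multivariate reinsurance, Mean-CVaR, Optimal value, Minimax estimation, Sample complexity, Moment matching

## 1. Introduction

An insurer usually buys reinsurance line by line, while its capital requirement depends on the total retained loss. Optimal treaties are known under positive dependence; see Denuit and Vermandele (1998) and Cai and Wei (2012). When the loss distribution is unknown, the problem can be posed directly on data, as in Tan and Weng (2014).

Sun, Weng and Zhang (2017) take this route for $p$ quota-share treaties. They estimate the *best CVaR*, the smallest Conditional Value-at-Risk compatible with a profit target, by a linear program and by a kernel-based program. Both estimators are consistent for fixed $p$. In their simulations both are biased downwards, the kernel-based one slightly less so. This raises the question of how much of the error can be removed by any method.

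We answer this question for large $p$, up to the values of the exponents. The observations are i.i.d. and satisfy the moment and feasibility conditions of Assumption 3.1. The lower bounds also require equal loadings and a sufficiently large moment bound. For fixed small $\eta$ and all sufficiently large $p$, the sample size $T^*(p,\eta)$ needed for worst-case expected error $\eta$ satisfies

$$
\exp(c\eta^{-1/5})\frac{p}{\log p}\ \le\ T^*(p,\eta)\ \le\ \exp(C\eta^{-4})\frac{p}{\log p}. \tag{1.1}
$$

Thus the best CVaR can be estimated with fewer observations than lines, a regime in which both earlier estimators fail. The saving, however, does not survive a demand for high accuracy.

The closest statistical results concern sums of functions of single probabilities. For example, the $\ell_1$ distance from the uniform law on $p$ points is the value of a linear program over a box. It can be estimated with order $\eta^{-2}p/\log p$ observations, and its minimax error is smaller than the plug-in error by order $\sqrt{\log p}$ when $p\le T\le p^{O(1)}$ (Valiant and Valiant, 2011; Jiao et al., 2018). We show that the threshold $p/\log p$ survives in the reinsurance model, while neither the polynomial dependence on $\eta$ nor the gain $\sqrt{\log p}$ does. Kong and Valiant (2018) and Lee et al. (2023) estimate optimal values from sublinear samples in regression and bandit models, under assumptions on the covariates.

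In graph algorithms, Yoshida (2011) approximates linear programs of bounded degree with a constant number of queries. Dall'Agnol et al. (2021) convert local algorithms into sample-based ones. Kapralov et al. (2020) prove a nearly linear lower bound for estimating matching size from random edges.

Our estimator evaluates stochastic gradient descent recursively, in the manner of Parnas and Ron (2007). It also uses Maurey's sampling argument and signed weights related to those of Orlitsky et al. (2016). Our lower bound uses the moment matching of Wu and Yang (2019). It borrows the idea of a hierarchy of decoy vertices from the query lower bound of Behnezhad et al. (2023). The main new ingredient is a pair of explicit networks with $2R+1$ types whose statistics agree *exactly* on every tree with fewer than $2^{R-2}$ vertices, although their optimal values differ by order $R^{-5}$.

Sections 2 and 3 set up the model. Section 4 defines the estimators, and Section 5 constructs the least favourable distributions. The main results are in Section 6, and Section 7 concludes. Appendix A contains technical lemmas and Appendix B the deferred proofs.

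## 2. Reinsurance of Multiple Lines

Let $X=(X_1,\dots,X_p)$ be a nonnegative loss vector with law $F$. Put $\mu_i=\mathbb EX_i$ and $|X|=\sum_iX_i$. Under a treaty $f=(f_1,\dots,f_p)$ the insurer retains

$$L_f=\sum_{i=1}^p f_i(X_i).$$

All our results hold for each of the following two classes $\mathcal T$ of treaties:

* quota-share treaties, $f_i(x)=(1-c_i)x$ with $c_i\in[0,1]$;
* general treaties, in which $f_i$ is nondecreasing and 1-Lipschitz with $f_i(0)=0$.

Insurance and reinsurance are priced by the expected value principle, with known loadings $0<\beta_i<\theta_i\le\bar\theta$. The expected profit is

$$\Psi(f)=\sum_{i=1}^p\big\{\beta_i\mu_i-\theta_i\,\mathbb E[X_i-f_i(X_i)]\big\}.$$

The total exposure, net of all premiums, is $L_f-\mathbb EL_f-\Psi(f)$.

## 3. Theoretical Mean-CVaR Reinsurance Model

Fix $\alpha\in(0,1)$ and write $\varepsilon=1-\alpha$. For a profit target $P$, the best CVaR is

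$$V(F)=\inf\{\mathrm{CVaR}_\alpha(L_f)-\mathbb EL_f-P:\ f\in\mathcal T,\ \Psi(f)=P\}.$$

Following Sun et al. (2017), put $\Delta_2=\sum_i\beta_i\mu_i-P$ and $\Delta_1=\sum_i\theta_i\mu_i-\Delta_2$. The constraint then reads $\sum_i\theta_i\mathbb Ef_i(X_i)=\Delta_1$.

**Assumption 3.1.** For known constants $r>2$ and $M,\Delta_0>0$:

(A1) the data are $T$ independent copies of $X$;

(A2) $\mathbb E|X|^r\le M^r$;

(A3) $\Delta_1\ge0$ and $\Delta_2\ge\Delta_0$.

Condition (A2) means that errors are measured on the scale of the whole book. Let $\mathcal F_p$ be the set of laws satisfying (A2) and (A3). Define

$$\mathcal E(p,T)=\inf_{\hat V}\sup_{F\in\mathcal F_p}\mathbb E|\hat V-V(F)|,\qquad T^*(p,\eta)=\min\{T:\mathcal E(p,T)\le\eta\},$$

where estimators may be randomized. Our bounds are expressed through

$$\rho=\min(T/p,1)\log p,\qquad \Lambda=\log(e+\rho).$$

Positive constants $c,C$ may depend on the fixed parameters of the model, but not on $p$, $T$, $\eta$ or $F$. We write $\mathrm{TV}$ for total variation distance.

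Let $\psi(y)=y^+/\varepsilon-y$, which is $1/\varepsilon$-Lipschitz, and put

$$H(\gamma,q)=\inf_{f\in\mathcal T}\mathbb E\Big[\psi(L_f-q)-\gamma\sum_i\theta_if_i(X_i)\Big].$$

**Lemma 3.1.** For $F\in\mathcal F_p$,

$$V(F)+P=\max_{0\le\gamma\le M/(\varepsilon\Delta_0)}\ \min_{0\le q\le M/\varepsilon}\{\gamma\Delta_1+H(\gamma,q)\}.\tag{3.1}$$

In particular, if $F,F'\in\mathcal F_p$ are supported on $\{|X|\le M\}$, then

$$|V(F)-V(F')|\le C\,\mathrm{TV}(F,F').\tag{3.2}$$

**Proof.** By Rockafellar and Uryasev (2002),

$$D(f):=\mathrm{CVaR}_\alpha(L_f)-\mathbb EL_f=\min_q\mathbb E\psi(L_f-q),$$

and the $\alpha$-quantile of $L_f$ is a minimizer. This quantile and $D(f)$ both lie in $[0,M/\varepsilon]$.

The function $D^*(y)=\inf\{D(f):\sum_i\theta_i\mathbb Ef_i(X_i)=y\}$ is convex and nonnegative on $[0,\Delta_1+\Delta_2]$, and it vanishes at zero. Its right derivative at $\Delta_1$ is therefore a subgradient lying in $[0,M/(\varepsilon\Delta_0)]$. Lagrangian duality gives (3.1). For bounded claims all the integrands in (3.1) are bounded, which gives (3.2). □

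## 4. Nonparametric Estimators

### 4.1. Plug-in Estimator

The plug-in estimator replaces every expectation in (3.1) by a sample mean. For quota-share treaties it equals the linear programming estimate of Sun et al. (2017) whenever the empirical law belongs to $\mathcal F_p$.

### 4.2. Recursive Estimator

We shall reduce $H(\gamma,q)$ to a program of the form

$$v=\min_{w\in[0,1]^{\mathcal I}}\mathbb E\,\varphi\Big(\sum_{i\in\mathcal I}w_ix_i(X)u_i\Big).\tag{4.1}$$

Here $\mathcal I$ is finite and the $u_i$ lie in the unit ball of $\mathbb R^2$. The function $\varphi$ is convex and 1-Lipschitz, with $\varphi(0)=0$ and a measurable subgradient $\nabla\varphi$. The functions $x_i$ satisfy

$$0\le x_i\le\omega_i,\qquad\sum_ix_i\le1,\qquad\sum_i\omega_i=p.$$

Everything except $F$ is known.

Put $d_i=\mathbb Ex_i$, and let $F_i$ have density $x_i/d_i$ with respect to $F$. Indices with $d_i=0$ never occur below. Add a dummy index $0$ with $x_0=1-\sum_{i\in\mathcal I}x_i$ and $u_0=0$. To *draw an index from* $X$ means to choose $i$ with probability $x_i(X)$.

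Suppose for the moment that we can make *calls*. A call at $i$ returns a fresh observation from $F_i$ with probability $b_i\in(0,1]$, and returns nothing otherwise. Fix an integer $R\ge2$ and put $S=R^R$.

Set $\mathrm{State}(i,0)=\mathrm{State}(0,t)=0$. Generate $\mathrm{State}(i,t+1)$ as follows, with fresh randomness in every invocation.

1. Put $I_1=i$ and $W_1=\mathrm{State}(i,t)$. Make a call at $i$. If it returns nothing, output $W_1$.
2. Otherwise draw $I_2,\dots,I_R$ independently from the returned observation, and put $W_j=\mathrm{State}(I_j,t)$ for $j\ge2$.
3. With $Y=R^{-1}\sum_{j=1}^RW_ju_{I_j}$, output the projection of $W_1-R^{-1/2}\langle\nabla\varphi(Y),u_i\rangle$ onto $[0,1]$.

A *run* chooses $t$ uniformly in $\{0,\dots,R-1\}$ and takes one observation from $F$. It draws $I_1,\dots,I_R$ independently from this observation, puts $W_j=\mathrm{State}(I_j,t)$, and outputs $\varphi(Y)$.

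**Lemma 4.1.** (a) The expected output of a run lies between $v$ and $v+(3+\nu)/(2\sqrt R)$, where $\nu=\sum_{i\in\mathcal I}d_i/b_i$.

(b) A run makes at most $S$ calls. Its expected number of calls at $i$ is at most $Sd_i$.

**Proof.** See Appendix B. □

We now simulate the calls from data. Put

$$n=\Big\lfloor \frac T{4S}\Big\rfloor,\qquad K=\Big\lfloor\frac{\log_2n}{4S}\Big\rfloor,\qquad\chi(N)=(-1)^N\binom KN.$$

Reserve $n$ observations to start $n$ runs. From the remaining data form independent Poisson processes $\Pi_1,\dots,\Pi_S$, each with intensity $nF$. In every run, the $s$th call, made at an index $i$, is answered as follows.

1. Mark each point $X$ of $\Pi_s$ with probability $x_i(X)/\omega_i$. Let $N$ be the number of marked points. If $N\ge1$, select one of them uniformly.
2. Draw a fair sign $\sigma$. Return the selected point if $\sigma=1$ and $N\ge1$, and return nothing otherwise.
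3. Record the factor $1-\sigma\chi(N)$.

The runs share the Poisson processes and are otherwise independent. Multiply the output of each run by its recorded factors, average over the runs, and project onto $[-1,1]$. This defines $\hat v$. If the construction needs more than $T$ observations, put $\hat v=0$.

**Lemma 4.2.** There is an absolute constant $\rho_0$ with the following property. If $\rho\ge\rho_0$ and $S^2\le\rho$, then some nonrandom number $v_R$ satisfies

$$|v_R-v|\le CR^{-1/2},\qquad\mathbb E|\hat v-v_R|\le Cp^{-1/16}.$$

**Proof.** See Appendix B. □

## 5. Least Favourable Loss Distributions

The notation of this section is independent of that of Section 4.2.

### 5.1. Two Networks with the Same Small Trees

Fix $R\ge4$ and put $\delta=1/(16R)$. There are two *types* $A_i,J_i$ at each level $i=0,\dots,R-1$, and one type $B$ at level $R$. Their masses are

$$m(A_i)=1,\qquad m(J_i)=\delta,\qquad m(B)=3R.$$

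The total mass is $\bar m=4R+1/16$. Let $\pi=m/\bar m$, and let $m_i$ be the mass strictly above level $i$. Put

$$g_i=\mathbf 1_{A_i}+\tfrac12\mathbf 1_{J_i},\qquad G=1+\delta/2.$$

We define symmetric conductances $\kappa$ depending on a parameter $\vartheta\in\{0,1\}$. For $i\le R-2$ and every type $t$ above level $i$, set

$$\kappa(A_i,t)=m(t)g_{i+1}(t),\qquad\kappa(J_i,t)=2m(t)\big(1-g_{i+1}(t)\big),\tag{5.1}$$

$$\kappa(A_i,J_i)=\kappa_i:=\frac{\delta(3/2-G)+2(m_i-G)}{G}\in[0,2m_i].\tag{5.2}$$

Set $\kappa(A_{R-1},B)=\vartheta$. All other off-diagonal conductances are zero.

With $\Omega=300R^2$, we have $\sum_{t'\ne t}\kappa(t,t')\le\Omega m(t)$. Choose $\kappa(t,t)\ge0$ so that the full row sum equals $\Omega m(t)$. Since every mass is at least $\delta$,

$$Q(t,t')=\frac{\delta\,\kappa(t,t')}{\Omega\,m(t)m(t')}\in[0,1].$$

On any graph, give the vertices independent types with law $\pi$, and call those of type $A_0$ *sources*. Given the types, attach to each edge $uu'$ an independent Bernoulli *label* with mean $Q(t_u,t_{u'})$.

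**Lemma 5.1.** On a tree with fewer than $2^{R-2}$ vertices, the joint law of the source set and the labels does not depend on $\vartheta$.

**Proof.** For a function $h$ on the types, put

$$\mathcal Lh(t)=\frac1{m(t)}\sum_{t'}\kappa(t,t')\big(h(t)-h(t')\big).$$

Then

$$Qh(t):=\sum_{t'}Q(t,t')\pi(t')h(t')=\frac{\delta}{\Omega\bar m}\big(\Omega h-\mathcal Lh\big)(t).$$

For $1\le i\le R-2$, let $\mathcal C_i$ be the space of functions that are constant on the union of the levels $\ge i$. Let $\mathcal D_i=\mathcal C_i+\mathbb Rg_i$. Then

$$\mathcal C_i\cdot\mathcal D_i\subset\mathcal D_i,\qquad\text{and}\qquad\mathcal D_{i-1}\subset\mathcal C_i\ \text{ for }i\ge2.\tag{5.3}$$

We claim that $\mathcal L$ preserves $\mathcal D_i$. It annihilates constants. If $h$ is supported below level $i$, then for $t$ at level $\ge i$,

$$\mathcal Lh(t)=-\sum_{j<i}\big\{g_{j+1}(t)h(A_j)+2(1-g_{j+1}(t))h(J_j)\big\},$$

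which is affine in $g_i(t)$.

It remains to treat $h=g_i$. Above level $i$, (5.1) gives

$$\mathcal Lg_i=-g_{i+1}-(1-g_{i+1})=-1.$$

A type $t$ at level $i$ has total conductance $m(t)(2i-g_i(t))$ to the lower levels. Hence

$$\mathcal Lg_i(A_i)+1=2i+G+\frac{\kappa_i}2,\qquad 2\big(\mathcal Lg_i(J_i)+1\big)=2i+\frac32+\frac{2(m_i-G)-\kappa_i}{\delta}.$$

These two numbers are equal by (5.2). So $\mathcal Lg_i+1$ is a multiple of $g_i$ on the levels $\ge i$, and the claim follows.

Every $h\in\mathcal D_i$ satisfies $h(A_{R-1})=h(B)$. Thus $Q$ preserves $\mathcal D_i$, and its action on $\mathcal D_i$ does not depend on $\vartheta$.

Root the tree and fix an outcome of the source set and the labels. Let $h_u(t)$ be the probability of this outcome on the subtree at $u$, given $t_u=t$. It is a product of the following factors:

* one factor $\mathbf 1_{A_0}$ or $1-\mathbf 1_{A_0}$, which lies in $\mathcal C_1$;
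* for each child $u'$, the factor $Qh_{u'}$ if the label is 1, or $\sum_t\pi(t)h_{u'}(t)-Qh_{u'}$ if it is 0.

We show by induction on the size that, if the subtree at $u$ has fewer than $2^i$ vertices and $1\le i\le R-2$, then $h_u$ lies in $\mathcal D_i$ and does not depend on $\vartheta$. This is clear for a single vertex. Otherwise $i\ge2$, and at most one child subtree has $2^{i-1}$ or more vertices. Its factor lies in $\mathcal D_i$, and all the other factors lie in $\mathcal D_{i-1}$. Now apply (5.3).

Averaging the function at the root against $\pi$ completes the proof. □

**Remark 5.1.** Every type above level $i$ sees the same average of $g_i$ among its neighbours, because the decoy $J_i$ compensates for $A_i$. Information climbs one level only when two signals are multiplied, so the size of the tree must double at each level. A linear program, in contrast, can delete all the decoys cheaply.

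Take $n$ vertices and $N$ independent uniform pairs $(u_j,u_j')\in\{1,\dots,n\}^2$, with labels $Z=(Z_1,\dots,Z_N)$. Put

$$\gamma_R=\frac{\delta}{\Omega\bar m^2}\asymp R^{-5}.$$

For $z\in[0,1]^N$, define

$$
\begin{aligned}
\Upsilon(z)=\min_{y,s\in[0,1]^n}\Big\{&\frac1N\sum_jz_j\big(y_{u_j}-y_{u'_j}-s_{u_j}-s_{u'_j}\big)^+\\
&+\frac{\gamma_R}n\sum_u\big[2\bar ms_u+\bar m\mathbf 1\{t_u=A_0\}(1-y_u)+y_u\big]\Big\}.
\end{aligned}
$$

Note that $|\Upsilon(z)-\Upsilon(z')|\le N^{-1}\sum_j|z_j-z'_j|$.

**Lemma 5.2.** There are numbers $\phi_0\le3/8$ and $\phi_1\ge7/8$ such that

$$\mathbb E_\vartheta|\Upsilon(Z)-\gamma_R\phi_\vartheta|\le C\big(\sqrt{n/N}+\sqrt{R/n}\big),\qquad\vartheta=0,1.$$

**Proof.** See Appendix B. □

### 5.2. Realization as a Reinsurance Model

Assume now that $\beta_i=\beta$ and $\theta_i=\theta$ for all $i$. Put $\zeta=(1+\varepsilon)/2$ and $x(S)=\sum_{l\in S}x_l$. A *scenario* is a fixed value of the loss vector.

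**Lemma 5.3.** There are $\sigma,\delta_0,M_0>0$, depending only on $\alpha,\beta,\theta,P,\Delta_0$, for which the following holds whenever $M\ge M_0$.

One can define an *ordinary* scenario, three auxiliary scenarios with fixed probabilities, and one scenario for each pair $(S,k)$ with

$$S\subset\{1,\dots,p-6\},\qquad1\le|S|\le5,\qquad k\in\{0,\dots,4\}.$$

Let $\omega(S,k)\ge0$ have sum at most $\delta_0$. Let $F_\omega$ give these probabilities to the scenarios $(S,k)$, and give the probability left over after the auxiliary scenarios to the ordinary one. Then $|X|\le M$, $\Delta_1\ge1$, $\Delta_2\ge\Delta_0+1$, and

$$V(F_\omega)=A(\omega)+\frac\sigma\varepsilon\min_{x\in[0,1]^{p-6}}\sum_{S,k}\omega(S,k)\big[(x(S)-k)^+-\zeta x(S)\big].\tag{5.4}$$

Here $A$ is affine, and its coefficients depend only on $(|S|,k)$ and the fixed parameters.

**Proof.** See Appendix B. □

Fix $\ell\in\{0,1\}$ and $a\in(0,1]$. Call a quantity *public* if it is determined by the pairs $(u_j,u_j')$, the source set and the parameters other than $\vartheta$. For $U\in[0,\infty)^N$, put $Y_j=\ell+aU_j$ and $\bar Y=N^{-1}\sum_jY_j$.

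**Lemma 5.4.** There are constants $\delta_1,c_1>0$ and $a_1\in\mathbb R$ with the following property. If $p\ge N+3n+6$ and $\bar Y\le5$, there is a law $F^U$ of the form in Lemma 5.3 such that:

(a) $N$ public scenarios have probabilities $\delta_1Y_j/N$, and all other non-ordinary scenarios have public probabilities;

(b) $V(F^U)=a_0+a_1\bar Y+c_1a\,\Upsilon(U\wedge1)$, where $a_0$ is public.

**Proof.** For $h\le1$,

$$(U_j\wedge1)h^+=\min_{w\in[0,1]}\{U_j(1-w)+(h+w-1)^+\}.$$

Use this identity with one new variable $w_j$ for each pair, and replace $s_u$ by $\bar s_u=1-s_u$. Introduce further variables $\bar y_u\in[0,1]$, and write the $j$th hinge term as

$$\big(y_{u_j}+\bar y_{u_j'}+\bar s_{u_j}+\bar s_{u_j'}+w_j-4\big)^++\big(1-y_{u_j'}-\bar y_{u_j'}\big)^+.$$

This expression is minimized at $\bar y_{u_j'}=1-y_{u_j'}$, so the value of the program is unchanged. If $u_j=u_j'$, the first summand vanishes at that point, and we omit it. Rewrite the second summand by means of $(-h)^+=h^+-h$. We obtain

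$$\Upsilon(U\wedge1)=\text{public constant}+\frac1N\sum_jU_j+\min_x\Big\{\Xi(x)-\frac1N\sum_jU_jw_j\Big\}.$$

Here $x=(y,\bar y,\bar s,w)$. The public function $\Xi$ is a nonnegative combination of hinges $(x(S)-k)^+$ with $|S|\in\{2,5\}$, plus a linear function not involving $w$. The absolute values of its coefficients have a bounded sum.

In (5.4), the scenarios $(\{l\},0)$ and $(\{l\},1)$ contribute $(1-\zeta)x_l$ and $-\zeta x_l$. They can therefore produce any linear term. Choose public weights that produce

$$\zeta\delta_1\Big\{a\,\Xi(x)+\frac\ell N\sum_jw_j\Big\}.$$

The linear coefficient needed for $w_j$ is nonnegative, so the scenario $(\{w_j\},1)$ is still unused. Give it weight $\delta_1Y_j/N$. For small $\delta_1$ the total weight is at most $\delta_0$, and (5.4) gives (b) with $c_1=\sigma\zeta\delta_1/\varepsilon$. □

## 6. Convergence Properties

### 6.1. Upper Bound

**Theorem 6.1.** Under Assumption 3.1, for all $p\ge2$ and $T\ge1$,

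$$\mathcal E(p,T)\le C\min\big\{\sqrt{p/T},\ \Lambda^{-1/4}\big\}.$$

The first bound is attained by the plug-in estimator.

**Proof.** Every admissible $f_i$ has the form $f_i(x)=\int_0^\infty f_i'(u)\mathbf 1\{x>u\}\,du$ with $0\le f_i'\le1$. Hence, by (A.1) and (3.1), the plug-in error is at most

$$CT^{-1/2}\Big(1+\sum_i\int_0^\infty\sqrt{\mathbb P(X_i>u)}\,du\Big).$$

We have $\sum_i\mathbb P(X_i>u)\le\min\{M/u,(M/u)^r\}$. The Cauchy–Schwarz inequality and $r>2$ give the first bound.

For the second bound we may assume that $\rho$ exceeds a large constant, since the estimator $-P$ has error at most $M/\varepsilon$. Let $R$ be the largest integer with $R^{2R}\le\rho$. Then $R\ge c\Lambda/\log\Lambda$.

Put $m=R^{1/(2r)}$ and replace $X$ by $X'=X\mathbf 1\{|X|\le m\}$ in $H$. On the rectangle in (3.1), this changes $H$ by at most $Cm^{1-r}$.

For general treaties, take the knots $t_j=m(1+R^{-1/2})^{-j}$ for $0\le j\le J$ and $t_{J+1}=0$, with $J$ so large that $pt_J\le R^{-1/2}$. Linear interpolation at these knots changes $f_i(X_i')$ by at most $R^{-1/2}X_i'+t_J$. Restricting to such interpolants therefore changes $H$ by at most $CR^{-1/2}$. For quota-share treaties take $J=0$, which involves no error.

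In both cases the treaties are now $f_i(X_i')=m\sum_jw_{ij}x_{ij}$ with $w_{ij}\in[0,1]$, where

$$x_{ij}=\frac{(X_i'\wedge t_j-t_{j+1})^+}{m}\le\omega_{ij}:=\frac{t_j-t_{j+1}}m.$$

We have $\sum x_{ij}\le1$ and $\sum\omega_{ij}=p$. Take $u_{ij}=(1,\theta_i/\bar\theta)/\sqrt2$. The resulting value of $H(\gamma,q)-\psi(-q)$ is then $Cm$ times the value of a program (4.1).

The function $\gamma\Delta_1+H(\gamma,q)$ is $C$-Lipschitz. Apply Lemma 4.2 at the $O(R^2)$ points of a grid of mesh $1/R$. Estimate $\Delta_1$ by its sample version, and evaluate (3.1) on the grid. The expected error is at most

$$C\big(m^{1-r}+mR^{-1/2}+mR^2p^{-1/16}+T^{-1/2}\big)\le CR^{-(r-1)/(2r)},$$

because $R\le\log p$ and $T\ge p/\log p$. Since $(r-1)/(2r)>1/4$, this is at most $C\Lambda^{-1/4}$. □

### 6.2. Lower Bound

**Theorem 6.2.** Let Assumption 3.1 hold, with $\beta_i=\beta$, $\theta_i=\theta$ and $M\ge M_0$. There is $p_0$ such that, for all $p\ge p_0$ and $T\ge1$,

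$$\mathcal E(p,T)\ge c\,\Lambda^{-15}\min\{1,\sqrt{p/T}\}.$$

If moreover $T\le cp\Lambda^{-6}$, then $\mathcal E(p,T)\ge c\Lambda^{-5}$.

**Proof.** We draw the loss distribution at random, in a way that depends on $\vartheta$. The data will say almost nothing about $\vartheta$, whereas an accurate estimate of $V$ would determine it.

*Step 1: parameters.* Let $C_2$ be a large constant, and let $C_1$ be large in terms of $C_2$. Put

$$R=\lceil C_1\Lambda\rceil,\quad d=\lceil C_2R^{10}\rceil,\quad b=C_2R^5,\quad n=\Big\lfloor\frac{p-6}{d+3}\Big\rfloor,\quad N=dn,$$

$$\lambda=100\,\delta_1T/N,\qquad K_0=\lceil2\log(100ed)\rceil.$$

Since $R=O(\log\log p)$, we have $p/2\le N\le p$ for large $p$, and so $\lambda\asymp T/p$. Draw the types, pairs and labels $Z$ of Section 5.1.

*Case I: $100\lambda bK_0\le1$.* This case holds whenever $T\le cp\Lambda^{-6}$. Put

$$K=\min\{\lfloor1/(100\lambda b)\rfloor,\lceil\log p\rceil\}\ge K_0,\qquad \tau=e^{-K},\qquad\ell=0,\qquad a=1.$$

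Given $Z$, draw the $U_j$ independently from the laws $\nu_{Z_j}$ of Lemma A.3. Let $y^*\le4$ be the common mean of $\nu_0$ and $\nu_1$.

*Case II: $100\lambda bK_0>1$.* Put

$$\tau=\frac1{100ed},\qquad\ell=1,\qquad a=\min\{1,\tau/\sqrt\lambda\},\qquad U=Z,\qquad y^*=1+\frac{a\delta}{\bar m}.$$

In both cases, the two laws of a Poisson count with mean $\lambda Y_j$, given $Z_j=0$ and given $Z_j=1$, are within $\tau$ in total variation. In Case I this is Lemma A.3. In Case II it follows from Pinsker's inequality, since the relative entropy is at most $\lambda a^2/2$.

We have $\mathbb E|U_j\wedge1-Z_j|\le4/b$. By Lemma 5.2, for large $C_2$ and $p$,

$$\mathbb E_\vartheta|\Upsilon(U\wedge1)-\gamma_R\phi_\vartheta|\le\gamma_R/1000.\tag{6.1}$$

In Case I, $\mathbb E|\bar Y-y^*|\le C\sqrt{bK^2/N}$. In Case II, $\mathbb E|\bar Y-y^*|\le Ca\sqrt{R/n}$, because $Q$ has mean $\delta/\bar m$ under $\pi\otimes\pi$. So in both cases the event

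$$\mathcal G=\{|\bar Y-y^*|\le ap^{-1/4}\}$$

has probability tending to one as $p\to\infty$, uniformly in $T$.

*Step 2: the data do not determine $\vartheta$.* Let $F'$ be the finite measure that has the weights of Lemma 5.4, except that the weight of the ordinary scenario is computed as if $\bar Y=y^*$. That weight is then public. Suppose that we observe the pairs, the source set, and a Poisson process with intensity $100TF'$. Its only non-public rates are the $\lambda Y_j$.

Two laws within $\tau$ in total variation share a mixture component of weight $1-\tau$. Our observation can therefore be generated from a more informative one, which consists of the pairs, the source set, and each label $Z_j$ revealed independently with probability $\tau$.

The multigraph of revealed pairs is independent of the types, and its law does not depend on $\vartheta$. Put $D=2^{R-2}-1$. If this multigraph is a forest whose components have fewer than $D$ edges, Lemma 5.1 shows that the conditional law of the observation does not depend on $\vartheta$.

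The expected number of cycles of length $k\ge1$, including loops and double edges, is at most $(2d\tau)^k$. By Cayley's formula, the expected number of subtrees with $D$ edges is at most

$$\binom n{D+1}(D+1)^{D-1}\Big(\frac{2d\tau}n\Big)^D\le en(2ed\tau)^D.\tag{6.2}$$

In Case I we have $2ed\tau\le e^{-K/2}/50$. Hence (6.2) is at most $e/p$ if $D\ge4\log p/K$. Moreover,

$$4\log p/K\le\max\{4,800\lambda b\log p\}\le CR^5(1+\rho).$$

In Case II we have $2ed\tau=1/50$, so $D\ge\log p$ suffices. In that case $T/p\ge cR^{-6}$, which gives $\log p\le CR^6\rho$.

Since $1+\rho\le e^\Lambda$, both requirements on $D$ hold when $C_1$ is large. The laws of the observation under $\vartheta=0$ and $\vartheta=1$ are then within $1/10$ in total variation.

*Step 3: an accurate estimator would determine $\vartheta$.* Let $\tilde F$ be $F'$ normalized to a probability. On $\mathcal G$ we have $\mathrm{TV}(\tilde F,F^U)\le Cap^{-1/4}$. The margins in Lemma 5.3 then give $\tilde F\in\mathcal F_p$. By (3.2) and Lemma 5.4,

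$$\big|V(\tilde F)-a_0-a_1y^*-c_1a\Upsilon(U\wedge1)\big|\le Cap^{-1/4}=o(a\gamma_R).\tag{6.3}$$

On $\mathcal G$, the Poisson process has at least $T$ points with probability at least $39/40$. Choosing $T$ of them at random gives an i.i.d. sample from $\tilde F$.

Suppose that some $\hat V$ has worst-case expected error at most $c_1a\gamma_R/200$. Apply it to this sample, and decide that $\vartheta=1$ when

$$\hat V-a_0-a_1y^*>\tfrac58c_1a\gamma_R.$$

By (6.1), (6.3) and Markov's inequality, this test errs with probability at most $1/20+1/100+1/40+o(1)$ under each hypothesis. This contradicts Step 2.

Hence $\mathcal E(p,T)\ge ca\gamma_R$. Finally, $\gamma_R\asymp\Lambda^{-5}$. In Case I we have $a=1$, and in Case II we have $a\ge c\Lambda^{-10}\min\{1,\sqrt{p/T}\}$. □

### 6.3. Consequences

**Corollary 6.1.** Under the assumptions of Theorem 6.2:

(a) As $p\to\infty$, $\mathcal E(p,T)\to0$ if and only if $T\log p/p\to\infty$.

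(b) For each sufficiently small $\eta$, (1.1) holds for all $p\ge p(\eta)$.

(c) For $T\ge p\ge p_0$,

$$\frac{c}{(\log\log p)^{15}}\sqrt{\frac pT}\le\mathcal E(p,T)\le C\sqrt{\frac pT}.$$

**Proof.** If $T\log p/p\to\infty$, then $\Lambda\to\infty$ and Theorem 6.1 applies. Along a subsequence on which this ratio is bounded, $\Lambda$ is bounded and eventually $T\le p$, so Theorem 6.2 applies. This proves (a).

For (b), fix $\rho'$ and take $T\sim\rho'p/\log p$. For large $p$, the two theorems give $c\Lambda^{-5}\le\mathcal E\le C\Lambda^{-1/4}$, and $\Lambda\to\log(e+\rho')$. Now use that $\mathcal E$ is nonincreasing in $T$.

For (c), note that $\Lambda\asymp\log\log p$ when $T\ge p$. □

The earlier estimators do not reach the threshold in (a).

**Proposition 6.1.** Under the assumptions of Theorem 6.2, let $T\to\infty$ with $T=O(p)$. There are laws in $\mathcal F_p$ and $c'>0$ such that the linear programming estimate of Sun et al. (2017) is at most $V(F)-c'$ with probability tending to one. The same holds for their kernel-based estimate, provided that the kernel has a finite first absolute moment and the bandwidth $h$ tends to zero in probability.

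**Proof.** Put $p'=p-6$. In Lemma 5.3, take

$$\omega(\{l\},0)=\frac{\zeta\delta_0}{2p'},\qquad\omega(\{l\},1)=\frac{(1-\zeta)\delta_0}{2p'},\qquad l\le p'.$$

The sum in (5.4) then vanishes identically.

The linear programming estimate is $V$ evaluated at the empirical law. Let $\hat\omega$ be the empirical frequencies of the above scenarios. By (3.2), the estimate equals $V(F_{\hat\omega})+o_p(1)$. Also $A(\hat\omega)=A(\omega)+o_p(1)$.

For $\hat\omega$, the minimum in (5.4) is at most $-\zeta N_1/T$. Here $N_1$ counts the lines $l$ for which $(\{l\},1)$ occurs once and $(\{l\},0)$ does not occur. We have

$$\frac{\mathbb EN_1}{T}=\frac{(1-\zeta)\delta_0}2\Big(1-\frac{\delta_0}{2p'}\Big)^{T-1},$$

which stays away from zero. Changing one observation changes $N_1$ by at most 2, so $N_1/T$ concentrates around its mean. Finally, the kernel-based and linear programming objectives differ by at most $Ch$, and their feasible sets coincide. □

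## 7. Concluding Remarks

Under Assumption 3.1, the best CVaR can be estimated from fewer observations than there are lines, for arbitrary dependence and for general line-by-line treaties. With equal loadings and a large enough moment bound, the threshold is exactly $p/\log p$. Between this threshold and $T=p$, the minimax error decreases only like a power of $1/\log(T\log p/p)$. From $T=p$ onwards, no smoothing or bias correction improves the worst-case plug-in error by more than a power of $\log\log p$.

Several limitations remain. The exponents in (1.1) do not match. The upper bounds are proved for independent observations and do not cover the strongly mixing data of Sun et al. (2017). The least favourable laws are discrete, so smoothness assumptions that are uniform in $p$ may permit better rates. Finally, the recursive estimator establishes what is possible in principle, and its constants are too large for practical use.

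## Appendix A: Technical Lemmas

We use two standard inequalities. First, let $\xi_t$ be i.i.d., let $\sigma_t$ be independent fair signs, and let $\psi$ be Lipschitz with $\psi(0)=0$. Symmetrization and contraction (Ledoux and Talagrand, 1991) give

$$\mathbb E\sup_g\Big|\frac1T\sum_t\psi(g(\xi_t))-\mathbb E\psi(g(\xi_1))\Big|\le4\,\mathrm{Lip}(\psi)\,\mathbb E\sup_g\Big|\frac1T\sum_t\sigma_tg(\xi_t)\Big|.\tag{A.1}$$

Second, a Poisson variable $N$ with mean $\lambda$ satisfies the Poincaré inequality (Last and Penrose, 2017)

$$\mathrm{Var}\,g(N)\le\lambda\,\mathbb E\big(g(N+1)-g(N)\big)^2.\tag{A.2}$$

**Lemma A.1.** Let $N$ be Poisson with mean $\lambda>0$, and put $b(\lambda)=(1-\mathbb E\chi(N))/2$. Then

$$c\min\{1,(K+1)\lambda\}\le b(\lambda)\le1.$$

**Proof.** Let $L_K$ be the Laguerre polynomial, $\mathsf J_0$ the Bessel function, and $\Gamma$ a Gamma variable with shape $K+1$ and scale 1. By Szegő (1975, formula (5.4.1)),

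$$\mathbb E\chi(N)=e^{-\lambda}L_K(\lambda)=\mathbb E\,\mathsf J_0(2\sqrt{\lambda\Gamma}).$$

We have $|\mathsf J_0(y)|<1$ for $y>0$. Also $\mathsf J_0(y)\to0$ at infinity, and $1-\mathsf J_0(y)\sim y^2/4$ at zero. Hence $1-\mathsf J_0(y)\ge c\min(1,y^2)$. The Paley–Zygmund inequality gives $\mathbb P(\Gamma\ge(K+1)/2)\ge1/8$, and the result follows. □

**Lemma A.2.** Suppose that two runs make simulated calls at $i$ and $j$ using the same Poisson process. The outcome of a call consists of its answer and its factor. The total variation distance between the joint law of the two outcomes and the product of their laws is at most

$$11(K+1)^4\,\frac{\mathbb E[x_ix_j]}{n\,d_id_j}.$$

**Proof.** Let $N,N'$ count the points marked by the two calls, and let $N_*$ count those marked by both. Their means are

$$\lambda=\frac{nd_i}{\omega_i},\qquad\lambda'=\frac{nd_j}{\omega_j},\qquad\lambda_*=\frac{n\,\mathbb E[x_ix_j]}{\omega_i\omega_j}.$$

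The variables $N_*$, $N-N_*$ and $N'-N_*$ are independent and Poisson. Since $\mathbb E(N+1)^{-2}\le2/\lambda^2$, the two calls select the same point with probability

$$\lambda_*\,\mathbb E\frac1{(N+1)(N'+1)}\le\frac{2\lambda_*}{\lambda\lambda'}.\tag{A.3}$$

The *summary* of a call records its count, truncated at $K+1$, and whether the selected point is doubly marked. It takes at most $3(K+1)$ values. Given the counts and selections, distinct selected points are independent, and their laws are determined by the respective summaries. The required distance is therefore at most (A.3) plus the corresponding distance for the two summaries.

The summaries are independent given $N_*$. Let $g(N_*)$ be the conditional probability of a given value of the first summary. Adding a doubly marked point changes this summary only if $N\le K$ or the new point is selected. Hence

$$|g(N_*+1)-g(N_*)|\le\mathbb E\Big[\frac{K+1}{N+1}\,\Big|\,N_*\Big].$$

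By (A.2), $\mathrm{Var}\,g(N_*)\le2(K+1)^2\lambda_*/\lambda^2$. The same holds for the second summary, with $\lambda'$ in place of $\lambda$. By the Cauchy–Schwarz inequality, each joint probability differs from the product of its marginals by at most $2(K+1)^2\lambda_*/(\lambda\lambda')$.

Summing over all pairs of values and halving gives $9(K+1)^4\lambda_*/(\lambda\lambda')$. Adding (A.3) completes the proof. □

The next lemma adapts the construction of Wu and Yang (2019), so that each prior is almost a point mass.

**Lemma A.3.** Let $K\ge2$ be an integer, $b\ge4$, and $100\lambda bK\le1$. There are laws $\nu_0,\nu_1$ on $[0,2bK^2]$ with a common mean at most 4 and with $\nu_z(\{z\})\ge1-4/b$, such that the mixtures $\int\mathrm{Poisson}(\lambda u)\,\nu_z(du)$ are within $e^{-K}$ in total variation.

**Proof.** Put $b'=b(K^2+1)$. Let $x_1,\dots,x_K$ be the extreme points of the Chebyshev polynomial $\mathsf T_{K-1}$ transplanted to $[b,b']$. Let $l_1,\dots,l_K$ be the values at the point 1 of the associated Lagrange basis polynomials. Their signs alternate, so

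$$\sum_k|l_k|=\mathsf T_{K-1}\Big(1+\frac{2(b-1)}{b'-b}\Big)\le\cosh2<4.$$

Write $[x]$ for the unit mass at $x$, and put $\xi=\sum_k(l_k/x_k)([x_k]-[0])$. If $g$ is a polynomial of degree at most $K$, interpolating $(g(x)-g(0))/x$ gives

$$g(1)-g(0)=\int g\,d\xi.$$

The parts $\xi^+$ and $\xi^-$ have a common mass $t\le4/b$, and $\int x\,d|\xi|\le4$. Therefore

$$\nu_0=\frac{[0]+\xi^+}{1+t},\qquad\nu_1=\frac{[1]+\xi^-}{1+t}$$

have the stated atoms and mean, and their first $K$ moments agree. Expanding the Poisson probabilities in powers of $u$ bounds the distance between the mixtures by

$$\sum_{k>K}\frac{(2\lambda b')^k}{k!}\le\sum_{k>K}(4e\lambda bK)^k\le e^{-K}.\qquad\square$$

## Appendix B: Proofs of Lemmas 4.1, 4.2, 5.2 and 5.3

**Proof of Lemma 4.1.** (a) Let $v^{(t)}$ be the expected output given $t$. In a run started from $X$,

$$\mathbb E[Y\mid X,t]=\sum_ix_i(X)\,\mathbb E[\mathrm{State}(i,t)]\,u_i.$$

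Jensen's inequality gives $v^{(t)}\ge v$.

Let $w^*$ solve (4.1), put $w_0^*=0$, and let $Y^*=R^{-1}\sum_jw^*_{I_j}u_{I_j}$. Given $X$, this is an average of $R$ independent vectors of norm at most 1. Hence $\mathbb E\varphi(Y^*)\le v+R^{-1/2}$.

Put

$$\Phi_t=\sum_{i\in\mathcal I}\frac{d_i}{b_i}\,\mathbb E\big(\mathrm{State}(i,t)-w_i^*\big)^2,$$

so that $\Phi_0\le\nu$. Projection does not increase the distance to $w_i^*$. In a run, $I_1=i$ has probability $d_i$, and given this event the starting observation has law $F_i$. Consequently,

$$\Phi_{t+1}\le\Phi_t-\frac2{\sqrt R}\,\mathbb E\big[\langle\nabla\varphi(Y),u_{I_1}\rangle(W_1-w^*_{I_1})\big]+\frac1R,$$

where the expectation refers to a run with the given $t$. The pairs $(I_j,W_j)$ are exchangeable. So this expectation equals

$$\mathbb E\langle\nabla\varphi(Y),Y-Y^*\rangle\ge v^{(t)}-v-R^{-1/2},$$

where the inequality follows from convexity. Summing over $t<R$ proves (a).

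(b) Put $S_0=0$ and $S_{t+1}=1+RS_t$. Then $\mathrm{State}(i,t)$ makes at most $S_t$ calls, and a run makes at most $RS_{R-1}\le S$.

Let $n_t(i,j)$ be the expected number of calls at $j$ made by $\mathrm{State}(i,t)$. For every $l\in\mathcal I$,

$$\sum_{i\in\mathcal I}d_i\int x_l\,dF_i=\mathbb E\Big[x_l\sum_{i\in\mathcal I}x_i\Big]\le d_l.$$

It follows that

$$\sum_id_in_{t+1}(i,j)\le d_j+R\sum_id_in_t(i,j).$$

By induction $\sum_id_in_t(i,j)\le S_td_j$, which proves (b). □

**Proof of Lemma 4.2.** First suppose that the supply of data is unlimited. In a simulated call at $i$, the count $N$ is Poisson with mean $\lambda_i=nd_i/\omega_i$. Given any positive value of $N$, the selected point has law $F_i$. Since $\chi(0)=1$, every bounded $g$ satisfies

$$\mathbb E\big[(1-\sigma\chi(N))\,g(\text{answer})\big]=b_i\int g\,dF_i+(1-b_i)\,g(\text{nothing}),\qquad b_i=b(\lambda_i).$$

The process $\Pi_s$ is independent of everything that precedes the $s$th call. By backward induction over the calls, the weighted output has the same mean as the output of an ideal run with these $b_i$. Call this mean $v_R$.

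We have $S^2\le\rho\le\log p$ and $T\ge\rho p/\log p$. For large $\rho_0$, this gives

$$n\ge\frac{T}{8S}\ge\sqrt p,\qquad K+1\ge\frac{\log p}{8S}.$$

By Lemma A.1,

$$\nu\le C\Big(1+\frac p{n(K+1)}\Big)\le C\Big(1+\frac{64S^2}\rho\Big)\le C.$$

Lemma 4.1(a) now gives $|v_R-v|\le CR^{-1/2}$.

For the variance, compare two runs that share the Poisson processes with two independent runs, exposing their $s$th calls together. The total variation distance between the two joint laws is at most the sum of the one-step distances, averaged under independence.

Without its factors, a simulated run is an ideal run with success probabilities $(1-e^{-\lambda_i})/2$. So Lemma 4.1(b) applies to it. Together with Lemma A.2, it bounds the distance by

$$\sum_{i,j}S^2d_id_j\cdot11(K+1)^4\frac{\mathbb E[x_ix_j]}{nd_id_j}\le\frac{11S^2(K+1)^4}n.$$

Each weighted output is at most $2^{(K+1)S}$ in absolute value. The variance of the average is therefore at most

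$$\frac{23S^2(K+1)^4\,4^{(K+1)S}}n\le\frac{23S^2\,4^S(K+1)^4}{\sqrt n}\le Cn^{-1/4},$$

where we used $S\le\sqrt{2\log n}$.

Projection onto $[-1,1]$ does not increase the error. By Chebyshev's inequality, more than $T$ observations are needed with probability at most $1/T$. Hence $\mathbb E|\hat v-v_R|\le Cn^{-1/8}+2/T\le Cp^{-1/16}$. □

**Proof of Lemma 5.2.** Given the types, the triples $(u_j,u_j',Z_j)$ are i.i.d. Apply (A.1), and bound the supremum of a linear form over the box by the sum of the absolute values of its coefficients. This shows that replacing the first sum in $\Upsilon(Z)$ by its conditional expectation changes the minimum by at most $C\sqrt{n/N}$ in mean.

By Jensen's inequality, the resulting program has a minimizer that is constant on each type. Replacing the empirical type frequencies by $\pi$ costs at most $C\sqrt{R/n}$ in mean. What remains is $\gamma_R\phi_\vartheta$, where $\phi_\vartheta$ is the minimum over $y_t,s_t\in[0,1]$ of

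$$\Phi=\Phi'+\sum_t\pi(t)y_t,$$

$$\Phi'=\sum_{t,t'}\kappa(t,t')(y_t-y_{t'}-s_t-s_{t'})^++2\sum_tm(t)s_t+1-y_{A_0}.$$

For $\vartheta=0$, take $y=1$ on the types $A_i$ and $s=1$ on the types $J_i$, and set all other variables to zero. No $A_i$ is linked to $B$, so the first sum in $\Phi'$ vanishes. Hence $\phi_0\le2R\delta+R/\bar m\le3/8$.

For $\vartheta=1$, consecutive types in the chain $A_0,\dots,A_{R-1},B$ have conductance 1, and each of these types has mass at least 1. Telescoping along the chain gives $1-y_t\le\Phi'$ for every type $t$ in it. The chain has $\pi$-probability $4R/\bar m$, so

$$\Phi\ge\Phi'+\frac{4R}{\bar m}(1-\Phi')\ge\frac{4R}{\bar m}\ge\frac78.\qquad\square$$

**Proof of Lemma 5.3.** We measure claims in units of $\sigma$. The last six lines are four *anchors*, a *balancing* line and a *ceded* line. Every nonzero claim has size 1, except on the ceded line, where it has size $h$.

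Choose $\varpi>0$ such that

$$3\varpi\le\varepsilon,\qquad\zeta(1-3\varpi)\ge\varepsilon,\qquad\theta\varpi\le2\beta,$$

and put $\delta_0=\varpi/20$. The scenarios are as follows.

| Lines with a claim | Probability |
|---|---|
| The lines in $S$ and the first $4-k$ anchors | $\omega(S,k)$ |
| The balancing line and all four anchors | $\zeta\varpi$ |
| The balancing line and the first three anchors | $(1-\zeta)\varpi$ |
| The ceded line and all four anchors | $\varpi$ |
| The four anchors only (ordinary) | the remainder, $o\ge1-3\varpi$ |

Each line has a single nonzero claim size, so both classes of treaties produce the same losses. A treaty amounts to a retained fraction for each line.

Because the loadings are equal, the profit constraint says that

$$\mathbb EL=\frac{P/\sigma+(\theta-\beta)\mathbb E|X|}{\theta},$$

and the right side is affine in $\omega$. Consider

$$\mathcal H=\varepsilon q+\mathbb E(L-q)^+-\zeta\,\mathbb EL.$$

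Its minimum over $q$ is $\varepsilon\,\mathrm{CVaR}_\alpha(L)-\zeta\,\mathbb EL$. It therefore suffices to minimize $\mathcal H$ without the constraint, and to exhibit a minimizer that satisfies the constraint.

*Minimization.* Let the retained fractions of the anchors sum to $4-d$, and write $q=4-d+z$. Compare this with full retention of the anchors and $q=4$, keeping the other fractions fixed. In the ordinary scenario $(L-q)^+=z^-$. In every other scenario $L-q$ is lowered by at most $z^+$. Hence $\mathcal H$ exceeds the comparison value by at least

$$(o-\varepsilon)z^-+\big(\varepsilon-(1-o)\big)z^++(\zeta o-\varepsilon)d\ \ge0.$$

We may thus retain the anchors fully and take $q=4$. The balancing line then has coefficient zero in $\mathcal H$. The ceded line has a positive coefficient, so its optimal retention is zero. What remains of $\mathcal H$ is the sum in (5.4), plus an affine function of $\omega$ of the stated kind.

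*Feasibility.* When $\omega=0$ and half of the balancing line is retained,

$$\Psi/\sigma=\beta(4+\zeta\varpi)-\theta\varpi/2-(\theta-\beta)h\varpi.$$

For $\sigma\ge|P|/\beta$, choose $h$ so that $\Psi=P$. Then $(\theta-\beta)h\varpi\in[2\beta,6\beta]$.

A nonzero $\omega$ changes $\Psi/\sigma$ by at most $10\theta\delta_0=\theta\varpi/2$, whatever $x$ is. Moving the retention of the balancing line within $[0,1]$ offsets this change without affecting $\mathcal H$. So some minimizer is feasible, and (5.4) follows.

At this treaty, $\Delta_1$ is $\theta$ times the retained mean and $\Delta_2$ is $\theta$ times the ceded mean. In the original units, $\Delta_1\ge4\varepsilon\theta\sigma$ and $\Delta_2\ge2\beta\sigma$. Take $\sigma$ large enough for the stated margins, and put $M_0=\sigma(9+h)$. □
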